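\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\N{{\mathcal N}}
\def\T{{\mathcal T}}
\def\opt{{\rm opt}}
\def\err{{\rm err}}
\def\wt{{\rm wt}}
\def\eh{{\widehat{e}}}
\def\Est{{\mbox{\tt Estimate}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{Estimating decision tree error using region-based sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that in any fixed dimension, the error of the best $s$-leaf decision tree can be estimated to any fixed accuracy from $s^{o(1)}$ actively chosen labels, although finding such a tree takes $\Omega(s)$. This holds under arbitrary label noise, for any unknown distribution of bounded total correlation, such as a product distribution or a bounded density on the cube. With no assumption on the distribution, a number of labels independent of $s$ suffices if the estimate may fall as low as the error of the best tree with about $s^{1+\beta}$ leaves. We prove that polynomial slack is necessary for a bound independent of $s$, even in the plane. Both algorithms sample from a collection of overlapping regions. The main structural result is that every tree is close to one that almost always splits along a regular grid.
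\end{abstract}

\section{Introduction}

An \emph{active tester} is shown a large pool of unlabeled points and may buy the labels of a few. Its job is to report how well the best classifier in some family would do. It need not produce that classifier, and so it can hope to spend far less than a learner.

We study this problem for decision trees on $\R^d$. Each internal node tests whether $x_i < t$ or whether $x_i \leq t$, for some coordinate $i$ and threshold $t$, and each leaf predicts a label in $\{-1,+1\}$. Pairs $(x,y)$ come from an unknown distribution, with marginal $\mu$ on $x$. The quantity of interest is
$$ \opt_s \ = \ \inf \{ \pr(T(x) \neq y) : \mbox{$T$ is a tree with at most $s$ leaves} \} .$$

The tester receives $s$, an accuracy $\epsilon$, and a pool $X$ of $n = {\rm poly}(s)$ independent draws whose labels are hidden. It should return a number $\eh$ with $|\eh - \opt_s| \leq \epsilon$, with probability at least $2/3$. We also consider the version with \emph{slack}, in which $s' > s$ is given and we only require
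$$ \opt_{s'} - \epsilon \ \leq \ \eh \ \leq \ \opt_s + \epsilon .$$
The cost is the number of labels requested. We think of $d$ and $\epsilon$ as fixed and $s$ as large.

\subsection{Testing with fewer labels than learning}

Learning an $s$-leaf tree takes $\Omega(s)$ labels, as one sees by labeling $s$ strips at random. Kearns and Ron \cite{KR00} asked whether testing can be cheaper, and took unions of intervals and trees on $[0,1]^d$ as two of their examples. For intervals, the case $d=1$, the answer is now known: a number of labels independent of $s$ suffices to test \cite{BBBY12} and even to estimate $\opt_s$ \cite{BH18}.

For $d \geq 2$, the testers of \cite{KR00} assume the uniform distribution and give a much weaker guarantee. They accept $s$-leaf trees, and reject functions on which every tree of some polynomially larger size has error \emph{nearly $1/2$}. This leaves open whether trees can be tested cheaply at small distance $\epsilon$, or with noise, or without slack. We show that all three are possible at once.

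\subsection{Three key challenges}

Our approach is related to the region-based sampling of Dasgupta and Freund \cite{DF23}. Their active learner works with overlapping regions of many sizes, and estimates the average label of a region at a cost that does not depend on its size. It combines \emph{background} queries, spread uniformly, with \emph{focused} queries that settle conflicts between overlapping regions. We follow them in using overlapping regions, but cannot afford to visit more than a vanishing fraction of the regions. This raises three challenges.

The first is \emph{depth}. The best error in a region is a minimum, over ways of splitting it, of an average over the parts. The average can be estimated by recursing on a sample of the parts, but each round of recursion multiplies the cost by a constant. With binary splits there are about $\lg s$ rounds, and nothing is saved. Sampling pays off only for splits with many parts and a short description, such as regular grids.

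The second is \emph{long leaves}. A grid chops up any leaf that is longer than its cells in some direction. If slack is allowed, we can bound the number of fragments. Otherwise these leaves must be carved out exactly, and they may occur at every scale. We show that this can be done by splits that agree with a grid on all but a small fraction of the points. Background queries then estimate the value of the grid. Focused queries decide where to depart from it; they examine many regions, but need little precision, since the departures carry little weight.

The third is the \emph{leaf budget}, which ties distant regions together. Charging a penalty per leaf removes the coupling, but recovers only the convex envelope of $s \mapsto \opt_s$. We handle the top of the tree by enumeration and use penalties below it.

\subsection{Results}

Section~\ref{sec:algorithm} describes the algorithm, and Section~\ref{sec:discrete} analyzes it on an arbitrary labeled point set. Section~\ref{sec:continuous} draws the following conclusions for distributions.
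\begin{itemize}
\item If $\mu$ has bounded total correlation, then for every $\beta > 0$, $O(s^\beta)$ labels suffice to estimate $\opt_s$ without slack (Theorem~\ref{thm:main}).
\item For every $\mu$, $(2d)^{O(d/\beta)}/\epsilon^3$ labels suffice with slack $s' = O((s/\epsilon)^{1+\beta})$ (Theorem~\ref{thm:slack-dist}).
\item For $d \geq 2$ and $s' = s^{1+o(1)}$, no bound independent of $s$ is possible (Theorem~\ref{thm:lower}).
\end{itemize}
Both algorithms choose all their queries before seeing any label. The constants in Theorem~\ref{thm:main} are of tower type, so it settles the exponent of $s$ but is not practical. We do not know whether it extends to all distributions.

\subsection{Related work}

The closest result is that of Blum and Hu \cite{BH18}, who estimate the best error of a union of intervals with $O(\epsilon^{-6} \log (1/\epsilon))$ labels. Related bounds are known for testing piecewise functions on the line \cite{HY18} and for Lipschitz regression \cite{BBG20}. Choosing the queries matters: a distribution-free passive tester needs $\Omega(s/\log s)$ labels even for intervals \cite{BFH21}.

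On the Boolean cube, where the dimension is large, the known testers with ${\rm polylog}(s)$ queries need quasi-polynomial slack and the uniform distribution \cite{BLT22}. In the same setting, \cite{BGLT20} estimate the error of a particular greedy learner. Exact recovery of a tree partition of points in $\R^d$ is studied in \cite{BMSS26}. We know of no published $s^{o(1)}$ bound for estimating $\opt_s$ when $d \geq 2$, even under the uniform distribution.

Several of our tools are borrowed. The penalized recursion over boxes is that of dyadic CART \cite{D97}, and evaluating a recursion on sampled successors is due to \cite{KMN02}. Our background step is multilevel Monte Carlo \cite{G08}, applied to nested expectations as in \cite{SW23}. Evaluating a weakly nonlinear term at reduced precision is the idea behind multilevel Picard iteration \cite{EHJK21}. The structural arguments use fragment counting as for binary space partitions \cite{PY92}, randomly shifted grids \cite{A98}, and an energy argument of the kind found in finitary ergodic theorems \cite{AGT10}.

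\section{The estimation algorithm}
\label{sec:algorithm}

Until Section~\ref{sec:continuous}, $X$ is a multiset of $n$ points with fixed hidden labels. We write $\err(T)$ for the fraction of $X$ that $T$ gets wrong, and $\opt_s(X)$ for its minimum over trees with at most $s$ leaves.

It is convenient to allow \emph{partial} trees, in which some leaves are blank. Every point in a blank leaf counts as an error, and the size $|T|$ counts only labeled leaves. This does not change $\opt_s(X)$. A blank leaf can be removed by replacing its parent with its sibling, and the other leaves only grow.

\subsection{Regions, splits and grids}

The algorithm works with a collection of axis-parallel boxes, called \emph{regions}. For a region $S$, let $X_S = X \cap S$, let $\wt(S) = |X_S|/n$, and let $\eta_X(S)$ be the average label in $X_S$. Regions with no data are left blank and are omitted from all sums.

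A \emph{scheme} specifies, for each region $S$, a set of \emph{splits}. These are partitions of $S$ into regions that can be carried out by a tree. Their parts all come from a list $\N(S)$ of at most $W$ regions, which may overlap. At least one and at most $A$ of the splits are designated as \emph{grids}. We fix an integer $r \geq 1$ and put $\kappa = 2^{-r}$.

\begin{defn}
A split $\Pi$ of $S$ is \emph{near} a grid $P$ if the parts of $\Pi$ that are not parts of $P$ hold at most a $\kappa$ fraction of $X_S$. A split is \emph{plain} if it is near some grid.
\end{defn}

\subsection{The value of a region}

Fix a penalty $\lambda \geq 0$. The \emph{cost} of a partial tree $T$ on $S$ is its error rate on $X_S$ plus $\lambda |T|/\wt(S)$. The best cost of a single leaf is
$$ U(S) = \min \left( 1, \ \frac{1 - |\eta_X(S)|}{2} + \frac{\lambda}{\wt(S)} \right) .$$
Let $V_{h,b}(S) \in [0,1]$ be the best cost achievable by $h$ rounds of splitting, with at most $b$ non-plain splits on any path. Writing $\langle \Pi, f \rangle = \sum_{Q \in \Pi} f(Q) |X_Q|/|X_S|$, we have $V_{0,b} = U$ and
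\begin{equation}
V_{h,b}(S) = \min \left( \min_{{\rm grids}\ P} \big( \langle P, V_{h-1,b} \rangle + \Psi_P(V_{h-1,b}) \big), \ \min_{{\rm splits}\ \Pi} \langle \Pi, V_{h-1,b-1} \rangle \right),
\label{eq:value}
\end{equation}
where the second option is absent if $b=0$, and
$$ \Psi_P(f) = \min_{\Pi \ {\rm near}\ P} \big( \langle \Pi, f \rangle - \langle P, f \rangle \big) .$$
The parts common to $\Pi$ and $P$ cancel in this difference. Therefore
\begin{equation}
|\Psi_P(f) - \Psi_P(f')| \ \leq \ 2 \kappa \max_{Q \in \N(S)} |f(Q) - f'(Q)| .
\label{eq:lipschitz}
\end{equation}

\subsection{Background and focused queries}

Figure~\ref{alg:main} estimates $V_{h,b}(S)$ to precision $2^{-j}$. The background step evaluates each grid by following random points. The focused step compares all the overlapping regions in $\N(S)$. This is expensive, but every focused call either drops $r$ bits of precision, as (\ref{eq:lipschitz}) permits, or uses up one unit of $b$.

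\begin{figure}[h!]
\framebox{
\begin{minipage}[t]{6.3in}
\vspace{.05in}
$\Est(S,h,b,j)$
\begin{itemize}
\item If $j \leq 0$: return $0$.
\item If $h = 0$: query $p 4^j$ uniform draws from $X_S$, and return $U(S)$ with their mean label in place of $\eta_X(S)$.
\item Set $J = j+4$.
\item {\bf Background step.} For each grid $P$ of $S$:
\begin{itemize}
\item For $k = 1, \ldots, J$, repeat $M_k = 1100 \, p \, 6^{J-k}$ times: draw a uniform point of $X_S$, let $Q \in P$ be its part, and compute
$$\Est(Q,h-1,b,k) - \Est(Q,h-1,b,k-1).$$
\item Average over the repetitions and sum over $k$. Call the result $\widehat{a}_P$.
\end{itemize}
\item {\bf Focused step.} For each $Q \in \N(S)$:
\begin{itemize}
\item $f(Q) = \Est(Q,h-1,b,J-r)$
\item If $b \geq 1$: $f'(Q) = \Est(Q,h-1,b-1,J)$
\end{itemize}
\item Return the smaller of $\min_P (\widehat{a}_P + \Psi_P(f))$ and, if $b \geq 1$, $\min_\Pi \langle \Pi, f' \rangle$.
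\end{itemize}
\vspace{.02in}
\end{minipage}}
\caption{Estimating the value of a region. The integer $p \geq 2$ is a global parameter, and every call uses fresh randomness. If all splits are grids, we omit the focused step and return $\min_P \widehat{a}_P$.}
\label{alg:main}
\end{figure}

\section{Analysis: finite population setting}
\label{sec:discrete}

We first bound the error and the number of queries for a general scheme, and then design two schemes. Proofs are in the appendix.

\subsection{Accuracy of value estimates}

Write $\|Z\|_p = (\E |Z|^p)^{1/p}$.

\begin{lemma}
Suppose $2^p \geq \max(A,W)$. Let $q = \max(3, \lceil p/r \rceil)$ and $\Gamma = 9000 \, A p \, 2^{4q}$. Then
$$ \| \Est(S,h,b,j) - V_{h,b}(S) \|_p \leq 2^{-j} ,$$
and the call makes at most $p \, \Gamma^h \, 2^{pb + qj}$ queries. If all splits are grids and $b=0$, the same holds with $q=3$, assuming only $2^p \geq A$.
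\label{lemma:estimate}
\end{lemma}

Thus a round of plain splits costs a factor of roughly $W^{4/r}$, whereas a full recursion on $\N(S)$ would cost $W$.

\subsection{Label complexity with slack}

Our first scheme has only grids. Every box $S$ is a region, with one grid for each coordinate $i$. To form it, take the quantiles of $x_i$ in $X_S$ of orders $1/m, \ldots, (m-1)/m$. Make one slab for each of these values, and one for each of the open intervals that remain. There are fewer than $2m$ slabs. Each either holds at most $|X_S|/m$ points or has a single value of $x_i$.

\begin{lemma}
For this scheme, with $\lambda = 0$ and any $H \geq 1$,
$$ \opt_{(2m)^H}(X) \ \leq \ V_{H,0}(\R^d) \ \leq \ \opt_s(X) + s \, (3H)^{2d} \, m^{3d-H} .$$
\label{lemma:quantile}
\end{lemma}

Only $3d$ of the $H$ rounds are wasted, however large $m$ is. So we can hold $H$ constant.

\begin{thm}
Let $0 < \epsilon, \beta \leq 1$, $H = 3d + \lceil 3d/\beta \rceil$, and $s' = 4^H (3H)^{4d} (s/\epsilon)^{1+\beta}$. For any labeled $X$, $(2d)^{O(H)}/\epsilon^3$ queries suffice to find $\eh$ such that, with probability at least $0.9$,
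$$ \opt_{s'}(X) - \epsilon \ \leq \ \eh \ \leq \ \opt_s(X) + 2\epsilon .$$
\label{thm:slack}
\end{thm}

\subsection{Basic trees}

We now work toward removing the slack. For the rest of this section, $X \subset [0,1]^d$ and $0 < \xi \leq 1/4$. We will give up on points that lie close to the boundary of their leaf.

\begin{defn}
Let $T$ have at most $s$ leaves, and let $L_1 \times \cdots \times L_d$ be the leaf containing $x$, intersected with $[0,1]^d$. We call $x$ \emph{$\xi$-marginal} if, for some $i$, either $|L_i| < \xi/s$ or $x_i$ is at distance at most $\xi |L_i|$ from an endpoint of $L_i$. Let $\opt_s^\xi(X)$ be the minimum over such $T$ of the fraction of $X$ that is misclassified or $\xi$-marginal.
\end{defn}
The margin is relative to the leaf. As a result, the marginal set has volume at most $\xi + 2d\xi \leq 3d\xi$, regardless of $s$.

Fix a power of two $m \geq \xi^{-1/\xi}$. A \emph{unit} of level $a \geq 0$ is an interval $[k m^{-a}, (k+1) m^{-a}) \subset [0,1)$ with $k$ an integer. A \emph{span} of level $a$ is a union of two or more consecutive units of level $a+1$ inside one unit of level $a$. In particular, a unit is a span of the same level. The level of a span is a nonincreasing function of its length, and we have the following nesting property.
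\begin{enumerate}
\item[(N)] If a unit of level $z$ meets a span of level $a$, then it contains the span when $z \leq a$, and is contained in the span when $z > a$.
\end{enumerate}

From now on a region is a product of $d$ spans, and $\ell_i(S)$ is the level of its $i$th side. A \emph{basic cut} of $S$ divides some side $i$ at an interior multiple of $m^{-\ell_i(S)-1}$. Both parts are regions, and the level of that side rises by $0$ or $1$. Among any $m$ successive cuts of a side, at least one raises its level. A \emph{basic tree} is a partial tree made of basic cuts. Define
$$ D = \lceil \log_m (s/\xi) \rceil + 2, \qquad N = dm(D+1) .$$
A basic tree whose internal nodes have all levels at most $D$ has depth at most $N$.

The algorithm begins by applying the random map $x \mapsto m^{-1-\zeta} x + \sigma$ to the data, where $\zeta$ is uniform in $[0,1]$ and $\sigma$ is uniform in $[0,1/m)^d$. The image lies in $[0,1)^d$. Marginality always refers to the coordinates before this map.

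\begin{lemma}
Let $T$ have at most $s$ leaves. For each outcome of the map there is a basic tree $\T$ on $[0,1)^d$, of size at most $s$ and with all levels of internal nodes at most $D$, such that the following holds. Each point that is not $\xi$-marginal for $T$ gets the same label from $\T$ as from $T$, with probability at least $1 - 3d\xi$.
\label{lemma:round}
\end{lemma}

\subsection{Steady times}

Fix a basic tree on a region $R$. For $x \in R$, let $R_t$ be the node at depth $t$ that contains $x$. Set $R_t = R$ for $t \leq 0$, and let $R_t$ stay fixed once it reaches a leaf. \emph{Step $t$} is the passage from $R_{t-1}$ to $R_t$. Put $a_i(t) = \ell_i(R_t)$.

The tree may choose its cuts in an arbitrarily complicated way. Even so, at a suitable time scale, each $a_i$ is usually either motionless or rising at a predictable rate.

\begin{defn}
Given positive integers $w,v,g$, an integer $t$ is \emph{steady} for $x$ if each coordinate $i$ satisfies one of the following.
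\begin{enumerate}
\item[(S1)] No step in $(t-2w,t]$ cuts coordinate $i$.
\item[(S2)] $|a_i(t) - 2a_i(t-w) + a_i(t-2w)| < g$ and $a_i(t) - a_i(t-v) \geq 2g$.
\end{enumerate}
\end{defn}

\begin{lemma}
For all positive integers $d,m,K,w_0$ and $0 < \delta < 1$, there is an integer $w_1$ with the following property. Take any $N \geq w_1$ and any basic tree on $R$ of depth at most $N$. Then there are positive integers $w,v,g$, with $w = Kv$, $2g \leq v$ and $w_0 \leq w \leq w_1$, for which the average over $x \in X_R$ of the number of unsteady times is at most $\delta N$.
\label{lemma:steady}
\end{lemma}

This leads to our second scheme, which has a \emph{width} $w$. The splits of $S$ are all tree partitions into regions $Q$ with $\ell_i(Q) \leq \ell_i(S) + 2w$ for every $i$. There is one grid for each integer vector $z$ with $\ell_i(S) \leq z_i \leq \ell_i(S)+2w$. Its parts are the intersections of $S$ with products of units of levels $z_1, \ldots, z_d$. By (N), the choice $z_i = \ell_i(S)$ leaves side $i$ whole, so $\{S\}$ is a grid.

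Each side of a region in $\N(S)$ has its endpoints among $m^{2w+1}+1$ positions. We may therefore take
$$ A = (2w+1)^d, \qquad W = m^{6dw}, \qquad p = 6dw \lg m .$$
Let $V^{(w)}(R)$ be the value $V_{H,b}(R)$ of this scheme, with $H = \lceil N/w \rceil + 1$ and $b = \lfloor \kappa H \rfloor$.

\begin{lemma}
Let $w_1$ be given by Lemma~\ref{lemma:steady} for $K = \lceil d/\xi \rceil$ and $\delta = \xi \kappa^2$, and suppose $N \geq w_1$. If a basic tree on $R$ has depth at most $N$ and cost $c$, then
$$ \min_{w_0 \leq w \leq w_1} V^{(w)}(R) \ \leq \ c + 2\xi .$$
\label{lemma:structure}
\end{lemma}

The idea is to predict, from the last $w$ steps, how far each side will be refined in the next $w$, and to choose a slightly finer grid. Wherever the prediction holds, we follow the tree and then cut along this grid, which erases the tree's choices. The extra cuts break a leaf only if one of its sides nears its final level just as a round ends. Shifting the rounds at random makes this unlikely.

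\subsection{Label complexity without slack}

It remains to enforce the leaf budget. Call a region \emph{heavy} if its weight exceeds $\xi$, and \emph{light} otherwise. A \emph{crown} is a partition of $[0,1)^d$ obtained by basic cuts, applied only to heavy regions whose levels are all at most $D$. With penalty $\lambda$, let $F_\lambda(R) = U(R)$ for heavy $R$, and $F_\lambda(R) = \min_{w_0 \leq w \leq w_1} V^{(w)}(R)$ for light $R$. Put $\lambda_k = k\xi/s$ and
\begin{equation}
G \ = \ \min_{{\rm crowns}\ \Pi} \ \ \max_{0 \leq k \leq \lceil 1/\xi \rceil} \left( \sum_{R \in \Pi} \wt(R) F_{\lambda_k}(R) - \lambda_k s \right) .
\label{eq:G}
\end{equation}

\begin{lemma}
If $s \geq 1/\xi$ and $N \geq w_1$, then $\opt_s(X) - 2\xi \leq G \leq \err(\T) + 2\xi$ for any $\T$ as in Lemma~\ref{lemma:round}.
\label{lemma:crown}
\end{lemma}

Only ${\rm polylog}(s)$ distinct regions occur in crowns. The algorithm estimates each $F_{\lambda_k}(R)$ using Figure~\ref{alg:main}, and substitutes the estimates into (\ref{eq:G}).

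\begin{thm}
Fix $d$, $0 < \xi \leq 1/4$ and $\beta > 0$, and let $s$ be sufficiently large in terms of these. For any labeled $X \subset [0,1]^d$, at most $s^\beta$ queries suffice to find $\eh$ such that, with probability at least $0.89$,
$$ \opt_s(X) - 3\xi \ \leq \ \eh \ \leq \ \opt_s^\xi(X) + 33 d \xi .$$
\label{thm:exact}
\end{thm}

\section{Analysis: distributional setting}
\label{sec:continuous}

Now let $X$ be an i.i.d.\ sample. We place no restriction on the conditional distribution of $y$ given $x$. Trees with $s$ leaves have VC dimension $O(s \log (2ds))$. Hence a pool of $O(s \log (2ds)/\epsilon^2)$ points approximates all their errors to within $\epsilon$, with probability at least $0.95$.

\subsection{Arbitrary distributions}

Apply this fact to trees with $s'$ leaves, and apply Theorem~\ref{thm:slack}, both with accuracy $\epsilon/3$. This gives the following.

\begin{thm}
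For each $d$ and $0 < \beta \leq 1$ there is a constant $C$ for which the following holds, with $s' = C (s/\epsilon)^{1+\beta}$. For any distribution, a pool of $O(s' \log (2ds')/\epsilon^2)$ points and $(2d)^{O(d/\beta)}/\epsilon^3$ labels suffice to find $\eh$ with $\opt_{s'} - \epsilon \leq \eh \leq \opt_s + \epsilon$, with probability at least $2/3$.
\label{thm:slack-dist}
\end{thm}

\subsection{Distributions of bounded total correlation}

To use Theorem~\ref{thm:exact}, we need marginal points to be rare. The \emph{total correlation} of $\mu$ is its Kullback--Leibler divergence from the product of its marginals,
$$ I(\mu) = {\rm KL}(\mu \, \| \, \mu_1 \times \cdots \times \mu_d) .$$
It is zero for every product distribution, discrete or continuous. It is at most $\ln B$ for a density on $[0,1]^d$ bounded by $B$. For a Gaussian with correlation matrix $\Sigma$, it equals $-\frac{1}{2} \ln \det \Sigma$.

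\begin{thm}
Fix $d$, $I_o < \infty$, and $\epsilon, \beta > 0$. There is an algorithm that uses a pool of $O(s^2)$ points and $O(s^\beta)$ labels and, for every distribution with $I(\mu) \leq I_o$, returns $\eh$ with $|\eh - \opt_s| \leq \epsilon$ with probability at least $2/3$.
\label{thm:main}
\end{thm}

Since $\beta$ is arbitrary, the label complexity is $s^{o(1)}$. The algorithm replaces each coordinate by its rank in the pool and then applies Theorem~\ref{thm:exact}.

\subsection{A lower bound}

On the line, a constant number of labels suffices without slack \cite{BH18}. In the plane this fails, because the aspect ratio of the leaves is unknown.

\begin{thm}
Let $d \geq 2$, let $\mu$ be uniform on $[0,1]^d$, and let $4 \leq s \leq s' \leq s^2$ be integers. Suppose the labels are given by a function that may be queried adaptively at arbitrary points. Distinguishing $\opt_s = 0$ from $\opt_{s'} \geq 1/3$ with probability $2/3$ requires at least
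$$ \frac{1}{2} \lg \frac{\lg s}{\lg (s'/s) + \lg \lg s} - O(1) $$
queries.
\label{thm:lower}
\end{thm}

Together, Theorems~\ref{thm:slack-dist} and \ref{thm:lower} show that for $d \geq 2$ and fixed $\epsilon < 1/6$, the number of labels can be bounded independently of $s$ exactly when $s' \geq s^{1+\Omega(1)}$. Without slack, the label complexity in the setting of Theorem~\ref{thm:main} lies between $\Omega(\log \log s)$ and $s^{o(1)}$.

\appendix

\section{Technicalities: finite population setting}

\subsection{Accuracy of value estimates: Proof of Lemma~\ref{lemma:estimate}}

We use two standard facts. First, for i.i.d.\ $Z_1, \ldots, Z_M$ and $p \geq 2$,
\begin{equation}
\bigg\| \frac{1}{M} \sum_{i=1}^M Z_i - \E Z_1 \bigg\|_p \leq 2 \sqrt{\frac{p}{M}} \, \|Z_1\|_p .
\label{eq:mz}
\end{equation}
This is the Marcinkiewicz--Zygmund inequality; it follows from symmetrization and the inequalities of Khintchine and Minkowski. Second, for at most $2^p$ arbitrary random variables,
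\begin{equation}
\big\| \max_i |Z_i| \big\|_p \leq \Big( \sum_i \|Z_i\|_p^p \Big)^{1/p} \leq 2 \max_i \|Z_i\|_p .
\label{eq:max}
\end{equation}

The lemma is trivial for $j \leq 0$, since values lie in $[0,1]$. For $j \geq 1$ we use induction on $h$. The case $h=0$ follows from (\ref{eq:mz}), because $U(S)$ is a $(1/2)$-Lipschitz function of $\eta_X(S)$. Now let $h \geq 1$.

\medskip\noindent
{\it Error.} Fix a grid $P$. The expectation of $\widehat{a}_P$ telescopes to that of $\Est(Q,h-1,b,J)$ for a random part $Q$. It is therefore within $2^{-J}$ of $\langle P, V_{h-1,b} \rangle$. Each difference with index $k$ has norm at most $3 \cdot 2^{-k}$, so (\ref{eq:mz}) gives
$$ \| \widehat{a}_P - \E \widehat{a}_P \|_p \ \leq \ \frac{6}{\sqrt{1100}} \, 2^{-J} \sum_{k \leq J} \left( \frac{2}{\sqrt{6}} \right)^{J-k} \ \leq \ 2^{-J} .$$
By (\ref{eq:max}), the largest error among the $\widehat{a}_P$ has norm at most $4 \cdot 2^{-J}$. By (\ref{eq:lipschitz}) and (\ref{eq:max}), the largest error among the $\Psi_P(f)$ has norm at most $2\kappa \cdot 2 \cdot 2^{r-J} = 4 \cdot 2^{-J}$. The largest error among the $\langle \Pi, f' \rangle$ has norm at most $2 \cdot 2^{-J}$. Comparing with (\ref{eq:value}), the output has error of norm at most $10 \cdot 2^{-J} \leq 2^{-j}$.

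\medskip\noindent
{\it Queries.} Let $c = p \, \Gamma^{h-1} 2^{pb+qJ}$. Since $q \geq 3$, the background step makes at most
$$ A \sum_{k \leq J} 2 M_k \, 2^{-q(J-k)} c \ \leq \ 2200 \, Apc \sum_{i \geq 0} (3/4)^i \ = \ 8800 \, Apc $$
queries. Computing $f$ takes at most $W 2^{-qr} c \leq c$, and computing $f'$ takes at most $W 2^{-p} c \leq c$. The total is at most $9000 \, Apc = p \, \Gamma^h 2^{pb+qj}$.

The conditions $2^p \geq W$ and $qr \geq p$ were used only for the focused step. This gives the last statement of the lemma.

\subsection{Quantile grids: Proof of Lemma~\ref{lemma:quantile} and Theorem~\ref{thm:slack}}

The lower bound in the lemma holds because $H$ rounds create at most $(2m)^H$ parts.

For the upper bound, let $T$ attain $\opt_s(X)$. Call $S$ \emph{resolved} if $X_S$ lies in a single leaf of $T$. Split resolved regions arbitrarily; their parts are resolved. If $S$ is unresolved, the lowest node of $T$ containing $X_S$ has a test, on some coordinate $i$, that sends points of $X_S$ both ways. Split $S$ by the grid for this $i$.

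Fix a leaf $L$ of $T$. It is the intersection of at most $2d$ halfspaces, at most one for each direction along each axis. Call such a halfspace \emph{live} in $S$ if it does not contain $X_S$. Passing to a subregion never creates a live halfspace. Suppose $S$ is unresolved, $X_S$ meets $L$, and $S$ is split on coordinate $i$. Since $L$ lies on one side of the test that determined $i$, it has a live halfspace in this coordinate. At most one slab has data both inside and outside that halfspace. So, among the slabs whose data meet $L$, all but at most one have fewer live halfspaces than $S$.

The count can drop at most $2d$ times along a path. Hence the number of unresolved regions after $H$ rounds whose data meet $L$ is at most
$$ \sum_{k \leq 2d} \binom{H}{k} (2m)^k \ \leq \ (3mH)^{2d} .$$
On the path to an unresolved region, each split either divides the weight by at least $m$ or leaves a single value of $x_i$. The latter happens at most once per coordinate, since that coordinate is not chosen again. So each such region has weight at most $m^{d-H}$. Summing over $L$, the unresolved weight is at most $s (3H)^{2d} m^{3d-H}$. Labeling the resolved regions as $T$ does proves the lemma.

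For the theorem, take $m = \lceil (s (3H)^{2d}/\epsilon)^{1/(H-3d)} \rceil$. The unresolved weight is at most $\epsilon$. Also $(2m)^H \leq s'$, because $H/(H-3d) \leq 1 + \beta \leq 2$. Apply Lemma~\ref{lemma:estimate} with $A = d$, $p = \max(2, \lceil \lg d \rceil)$ and $j = \lceil \lg (10/\epsilon) \rceil$. By Markov's inequality, the estimate is within $\epsilon$ of $V_{H,0}(\R^d)$ with probability at least $0.9$.

\subsection{Rounding a tree: Proof of Lemma~\ref{lemma:round}}

We first shrink the leaves to regions. Intersect each leaf with $[0,1]^d$, and discard it if some side is shorter than $\xi/s$. After the map, a side of a remaining leaf has length $m^{-a-\phi}$, where $a$ is an integer with $1 \leq a \leq D$ and $\phi$ is uniform in $[0,1)$. Call the side \emph{good} if $\xi \leq \phi \leq 1 - \xi$ and its closure contains no multiple of $m^{-a}$.

Given $\zeta$, the shift is uniform modulo $m^{-a}$. So the second condition fails with probability $m^{-\phi}$, which is at most $m^{-\xi} \leq \xi$ when the first holds. Thus a leaf has all sides good with probability at least $1 - 3d\xi$. Discard the leaves that do not.

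Replace each good side by the union of the level-$(a+1)$ units inside it. One unit is a fraction $m^{\phi-1} \leq \xi \leq 1/4$ of the side. The result is therefore a span of level $a$, and no non-marginal point is lost. Call the resulting regions \emph{cores}. Each core inherits the label of its leaf.

We now build $\T$ from the top, never dividing a core. A node with no core becomes a blank leaf, and a node equal to a core becomes a labeled leaf. We claim that any other node $S$ has a basic cut that divides none of its cores.

First, there are $i$ and $t$ such that $t$ is interior to side $i$ of $S$, but not to side $i$ of any core in $S$. If $S$ has one core, take a suitable endpoint of one of its sides. If it has several, take the test at the lowest common ancestor of their leaves in $T$.

Let $a = \ell_i(S)$. If $t$ is a multiple of $m^{-a-1}$, we are done. Otherwise $t$ is interior to a unit $I$ of level $a+1$, and some endpoint $t'$ of $I$ is interior to side $i$ of $S$. Consider side $i$ of a core in $S$. If its level exceeds $a$, it lies within a unit of level $a+1$, and $t'$ is not interior to it. If its level is $a$ and $t'$ were interior to it, then it would contain $I$ and have $t$ in its interior, a contradiction. So we can cut at $t'$.

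Every internal node contains a core, and so has all levels at most $D$. In particular, the construction terminates.

\subsection{Finding a steady scale: Proof of Lemma~\ref{lemma:steady}}

For a condition on pairs $(x,t)$, define its \emph{frequency} to be the average over $x \in X_R$ of the number of integers $t$ satisfying it, divided by $N$.

Given a positive integer $u$, let
$$ \theta = \frac{1}{\lceil 18dmu/\delta \rceil}, \qquad J = \left\lceil \frac{48 K^2}{\delta \theta^2} \right\rceil .$$
The \emph{candidates} for $u$ are the triples $v = 2^k/\theta$, $w = Kv$, $g = 2^{k-1}$, for $1 \leq k \leq J$. They satisfy $v > u$ and $2g = \theta v \leq v$. Let $u^+$ be twice the largest candidate $w$. Starting from $w_0$, apply the map $u \mapsto u^+$ a total of $\lceil 6d/\delta \rceil$ times, and let $w_1$ be the result.

If coordinate $i$ satisfies neither (S1) nor (S2) at time $t$, then one of the following holds.
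\begin{enumerate}
\item[(a)] Coordinate $i$ is cut in $(t-2w,t]$, but not in $(t-u,t]$.
\item[(b)] Coordinate $i$ is cut in $(t-u,t]$, but $a_i(t) - a_i(t-v) < \theta v$.
\item[(c)] $|a_i(t) - 2a_i(t-w) + a_i(t-2w)| \geq g$.
\end{enumerate}
We choose $u$ and a candidate so that each of these has frequency at most $\delta/3$, summed over $i$.

For (a), let $\Phi(u)$ be the frequency of ``$i$ is cut in $(t-u,t]$'', summed over $i$. This is nondecreasing in $u$, and is at most $2d$ for $u \leq N$. Hence one of the iterates $u$ before $w_1$ has $\Phi(u^+) - \Phi(u) \leq \delta/3$. Fix this $u$. Since $2w \leq u^+$, this bounds (a) for all its candidates.

For (b), fix a candidate, a point $x$ and a coordinate $i$. The times in question lie in $[1,2N]$, which is covered by at most $3N/v$ blocks of $v$ consecutive integers. In a given block, let $t$ be the last time satisfying (b). The level rises fewer than $\theta v$ times in $(t-v,t]$, so that interval has fewer than $m \theta v$ cuts of coordinate $i$. Any time in the block that satisfies (b) comes less than $u$ steps after one of these cuts, or is among the first $u$ times in $(t-v,t]$. There are at most $um\theta v + u \leq 2um\theta v$ such times. The total frequency is therefore at most $6dum\theta \leq \delta/3$.

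For (c), define the slopes $f_{i,w}(t) = (a_i(t) - a_i(t-w))/w$ and their energy
$$ {\mathcal E}(w) = \frac{1}{N} \, \E_x \sum_{i,t} f_{i,w}(t)^2 .$$
We have ${\mathcal E}(w) \leq 1$, since the slopes lie in $[0,1]$ and sum to at most $N$. Moreover, $f_{i,2w}(t)$ is the average of $f_{i,w}(t)$ and $f_{i,w}(t-w)$. Thus
$$ \frac{1}{N} \, \E_x \sum_{i,t} \big( f_{i,w}(t) - f_{i,w}(t-w) \big)^2 \ = \ 4 \big( {\mathcal E}(w) - {\mathcal E}(2w) \big) .$$
The right side telescopes over the $J$ candidates, so for one of them it is at most $4/J$. Under (c), the difference of slopes is at least $g/w = \theta/(2K)$ in absolute value. For this candidate, the total frequency of (c) is at most $16K^2/(J\theta^2) \leq \delta/3$.

\subsection{Making most splits plain: Proof of Lemma~\ref{lemma:structure}}

Let $\T$ be the given tree, and take $w,v,g$ from Lemma~\ref{lemma:steady}. Choose $o$ uniformly from $\{0, \ldots, w-1\}$ and set $t_h = hw - o$. Then $t_0 \leq 0$ and $t_H \geq N$. We build a tree in $H$ rounds, maintaining that each part after round $h$ is the intersection of a node $R_{t_h}$ with a product of units. By (N), every such part is a region.

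\medskip\noindent
{\it One round.} Let $t = t_h$, and let $S$ be a part from round $h-1$. The numbers $a_i(t-w)$ and $a_i(t-2w)$ are constant on $S$. Call $i$ \emph{active} if they differ, and set
$$ z_i = \left\{ \begin{array}{ll} 2a_i(t-w) - a_i(t-2w) + g & \mbox{if $i$ is active} \\ 0 & \mbox{otherwise.} \end{array} \right. $$
First cut $S$ by the tests of $\T$ down to depth $t$, giving pieces $S \cap R_t$. Whether $t$ is steady depends only on $R_t$. In each steady piece, also cut each coordinate $i$ along all boundaries of units of level $z_i$.

This preserves the invariant. Each side of a new part is a side of $S$, a side of $R_t$, or a unit of level $z_i$. Both $a_i(t)$ and $z_i$ are at most $a_i(t-w) + 2w \leq \ell_i(S) + 2w$. So we have made a split of width $w$.

Consider a steady piece. Condition (S2) implies $a_i(t) - a_i(t-w) \geq 2g$, and hence $a_i(t-w) - a_i(t-2w) > g$. An inactive coordinate must therefore satisfy (S1), and that side of $S$ is not cut in forming this piece. An active coordinate cannot satisfy (S1). So it satisfies (S2), which gives
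\begin{equation}
a_i(t) \ < \ z_i \ < \ a_i(t) + 2g .
\label{eq:overshoot}
\end{equation}
By (N), a unit of level $z_i$ that meets side $i$ of $R_t$ lies inside it. Thus every part of a steady piece is the intersection of $S$ with a product of units of levels $z_1, \ldots, z_d$. All these parts belong to one grid of $S$, the one with levels $\max(z_i, \ell_i(S))$. The split is therefore plain unless $t$ is unsteady for more than a $\kappa$ fraction of $X_S$.

\medskip\noindent
{\it Few leaves are broken.} Let $L$ be a leaf of $\T$. All points of $L$ have the same functions $a_i$. By (N), $L$ is a single part after round $H$ unless some steady $t = t_h$ has an active coordinate with $z_i > \ell_i(L)$. In that case (\ref{eq:overshoot}), (S2) and $a_i(t) \leq \ell_i(L)$ give
$$ a_i(t-v) \ \leq \ \ell_i(L) - 2g \ < \ a_i(t) .$$
As $a_i$ is nondecreasing, at most $v$ integers $t$ satisfy this, and they do not depend on $o$. Any given integer is among the $t_h$ with probability at most $1/w$. So $L$ is broken with probability at most $dv/w = d/K \leq \xi$.

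\medskip\noindent
{\it Few paths exceed the budget.} Let $x$ be uniform in $X_R$. The expected number of rounds with $t_h$ unsteady for $x$ is at most $\delta N/w \leq \delta H$. In each round, the probability that $x$ undergoes a non-plain split is at most $1/\kappa$ times the probability that $t_h$ is unsteady for $x$. So $x$ sees at most $\delta H/\kappa = \xi \kappa H$ non-plain splits in expectation. Since $b+1 > \kappa H$, it sees more than $b$ with probability at most $\xi$.

Wherever a $(b+1)$st non-plain split would occur, use the trivial grid from then on and leave the region blank. Among the other final parts, those that are leaves of $\T$ keep their labels, and the rest are blank. The size has not increased, and the error rate has increased by at most $2\xi$ in expectation. For some value of $o$, this tree shows that $V^{(w)}(R) \leq c + 2\xi$.

\subsection{The leaf budget: Proof of Lemma~\ref{lemma:crown}}

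For the upper bound, truncate $\T$ at the first light node on each path. This gives a crown whose heavy parts are leaves of $\T$. Apply Lemma~\ref{lemma:structure} to the subtree in each light part. For every $\lambda$ we get $\sum_R \wt(R) F_\lambda(R) \leq \err(\T) + \lambda s + 2\xi$, as required.

For the lower bound, fix a crown attaining $G$. For each part $R$, $F_\lambda(R)$ is the minimum cost over a family of partial trees on $R$. The family does not depend on $\lambda$ and includes the blank tree. For heavy $R$, its members have size at most one. Let $T_k$ be the tree assembled from minimizers at $\lambda_k$. For the last index, $\lambda_k \geq 1/s$ and $\lambda_k |T_k| \leq 1$, so $|T_k| \leq s$.

Let $k$ be the first index with $|T_k| \leq s$. If $k=0$, then $\err(T_0) \leq G$ and we are done. Otherwise, change $T_{k-1}$ into $T_k$ one part at a time. In each part, both subtrees have cost at most $F_{\lambda_k}(R)$ under penalty $\lambda_{k-1}$. Hence every tree $T$ in this sequence satisfies
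$$ \err(T) + \lambda_{k-1} |T| \ \leq \ G + \lambda_k s .$$
There are consecutive trees $T', T''$ with $|T'| > s \geq |T''|$, and the inequality gives $\err(T') \leq G + \xi$. If they differ in a light part, then $\err(T'') \leq G + 2\xi$. If they differ in a heavy part, then $|T'| = s+1$, and blanking the lightest labeled leaf of $T'$ adds at most $1/(s+1) \leq \xi$ to its error. In both cases $\opt_s(X) \leq G + 2\xi$.

\subsection{Label complexity without slack: Proof of Theorem~\ref{thm:exact}}

We choose the constants in order. The base $m$ is determined by $\xi$. Let $r = \lceil 720 d^2 m/\beta \rceil$. Since $A$ and $p$ are polynomial in $w$, we can pick $w_0$ such that
$$ \frac{26 + \lg (Ap)}{w} \leq \frac{\beta}{24 dm} \qquad \mbox{for all $w \geq w_0$.} $$
These choices determine $w_1$. Take $s$ large enough that $s \geq 1/\xi$ and $w_1 \leq N \leq 2dm \log_m s$.

Consider a width $w_0 \leq w \leq w_1$. We have $H \leq 3N/w$, $q \leq 3 + p/r$, and $b \leq H/r$. Therefore
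$$ \lg \big( \Gamma^H 2^{pb} \big) \ \leq \ H \left( 26 + \lg (Ap) + \frac{5p}{r} \right) \ \leq \ \frac{6dm \lg s}{\lg m} \left( \frac{\beta}{24dm} + \frac{30 d \lg m}{r} \right) \ \leq \ \frac{\beta}{2} \lg s .$$

Next we count the values to be estimated. A number lies in at most $(D+1)m^2$ spans of level at most $D$. So there are at most $((D+1)m^2)^d/\xi$ heavy regions with all levels at most $D$, and each has at most $2dm$ possible children. The numbers of penalties and widths are constant. Thus (\ref{eq:G}) involves $M = {\rm polylog}(s)$ values $U(R)$ and $V^{(w)}(R)$.

Estimate each with $j = \lceil \lg (100M/\xi) \rceil$. By Lemma~\ref{lemma:estimate}, Markov's inequality and a union bound, all are accurate to within $\xi$ with probability at least $0.99$. In that case $|\eh - G| \leq \xi$. Since $p$ and $q$ are bounded independently of $s$, the number of queries is $s^{\beta/2} \, {\rm polylog}(s)$, which is at most $s^\beta$ for large $s$.

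Finally, apply Lemma~\ref{lemma:round} to a tree attaining $\opt_s^\xi(X)$. By Markov's inequality, $\err(\T) \leq \opt_s^\xi(X) + 30d\xi$ with probability at least $0.9$. Lemma~\ref{lemma:crown} now gives both bounds.

\section{Technicalities: distributional setting}

\subsection{Bounded total correlation: Proof of Theorem~\ref{thm:main}}

We first reduce to uniform marginals. Attach to each point an independent uniform $u \in [0,1]^d$, and set
$$ x_i' = \mu_i((-\infty,x_i)) + u_i \, \mu_i(\{x_i\}) .$$
Each $x_i'$ is uniform on $[0,1]$. This transformation preserves $\opt_s$. In one direction, every threshold test on $x_i$ agrees almost surely with one on $x_i'$. In the other, for each fixed $u$, a tree on $x'$ is a tree on $x$ with no more leaves; so its error is an average of numbers that are at least $\opt_s$.

The transformation sends $\mu_1 \times \cdots \times \mu_d$ to the uniform distribution on the cube. By the data processing inequality, any set $E$ of volume at most $\rho < 1$ satisfies
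\begin{equation}
\pr(x' \in E) \ \leq \ \frac{I_o + \ln 2}{\ln (1/\rho)} .
\label{eq:kl}
\end{equation}

The algorithm cannot compute $x'$. However, it can compute the ranks of the $x_i'$ in the pool, by sorting the $x_i$ and breaking ties with the $u_i$. Let $X$ be the pool with each coordinate replaced by its rank divided by $n$. We run the algorithm of Theorem~\ref{thm:exact} on $X$, with a constant $\xi < 1/(6d)$ to be chosen.

Fix a tree $T$ on $x'$ with at most $s$ leaves and error at most $\opt_s + \xi$. For $n = Cs^2$ with $C = C(d,\xi)$ large, each of the following has probability at least $0.95$.
\begin{enumerate}
\item[(a)] Every normalized rank is within $\xi^2/s$ of the corresponding $x_i'$. This is the Dvoretzky--Kiefer--Wolfowitz inequality.
\item[(b)] Every tree on $x'$ with at most $s$ leaves has empirical error within $\xi$ of its true error.
\item[(c)] The fraction of the points $x'$ that are misclassified or $2\xi$-marginal for $T$ exceeds its expectation by at most $\xi$.
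\end{enumerate}
Trees on ranks and trees on $x'$ induce the same labelings of the pool, so (b) gives $\opt_s(X) \geq \opt_s - \xi$.

If $x'$ is not $2\xi$-marginal for $T$, then by (a), passing to ranks moves coordinate $i$ by at most $\xi^2/s \leq \xi |L_i|/2$. The point stays in the same leaf of $T$ and is not $\xi$-marginal. The $2\xi$-marginal set has volume at most $6d\xi$. So (c) and (\ref{eq:kl}) give
$$ \opt_s^\xi(X) \ \leq \ \opt_s + 2\xi + \frac{I_o + \ln 2}{\ln (1/(6d\xi))} .$$

For $\xi$ small enough in terms of $d$, $I_o$ and $\epsilon$, Theorem~\ref{thm:exact} now gives $|\eh - \opt_s| \leq \epsilon$ with probability at least $0.74$. This covers all $s$ above a constant. For smaller $s$, a constant number of labeled points suffices, by uniform convergence.

\subsection{Hiding the aspect ratio: Proof of Theorem~\ref{thm:lower}}

Let $h = \lfloor \lg s \rfloor$ and $g = \lceil \lg (s'/s) + \lg \lg s' \rceil + C$, for a large absolute integer constant $C$. Choose $a$ uniformly from $\{0, \ldots, h\}$. A \emph{yes} function gives independent random signs to the cells of the regular $2^a \times 2^{h-a}$ grid in the first two coordinates. A \emph{no} function does the same on the $2^{a+g} \times 2^{h-a}$ grid. Every yes function has $\opt_s = 0$.

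Consider a no function, with its $M = 2^{h+g}$ cells. Fix a position within a cell, including the other $d-2$ coordinates, and repeat it in every cell to get a lattice of $M$ points. The error of a tree is the average of its errors on these lattices. Trees with at most $s'$ leaves induce the same set of labelings on each lattice, and there are at most $(32M)^{s'}$ of them. By Hoeffding's inequality,
$$ \pr(\opt_{s'} < 1/3) \ \leq \ (32M)^{s'} e^{-M/18} \ \leq \ 1/20 ,$$
since $M \geq 2^{C-1} s' \lg s'$. A correct algorithm must therefore distinguish the yes and no distributions with advantage more than $1/4$.

Fix the algorithm's coins, and suppose it makes $k$ queries. It is then a binary tree of depth $k$, in which at most $k2^k$ pairs of query points lie on a common path. The probability of following a path depends only on which of its points share a cell. For a given pair, this differs between the two grids only if the number of common leading bits of their first coordinates lies in $[a, a+g)$. That happens for at most $g$ values of $a$.

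If it happens for no pair, the two distributions of answers coincide. So the advantage is at most $k 2^k g/(h+1)$. It follows that $4^k \geq (h+1)/(4g)$, which is the stated bound.

\end{document}
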